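# Lower Bounds for Learning Graph Conductance via Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph center diversity (GCD) ranks items using a learnt mixture of $F$ feature graphs. Its training loss is the positive part of a difference of two entropies. Dubey, Chakrabarti and Bhattacharyya bound the regret on a convex surrogate of this loss by $2m\sqrt{\log F/T}$ after $T$ queries, where $m$ bounds the gradients. We show that no algorithm has a comparable guarantee for the loss itself. Fix the walk probability and the rank profile. For large $F$ and $T\ge F$, every learner has worst-case expected regret at least $F^{\Omega(1/\log\log F)}/\sqrt T$. This holds on i.i.d. directed graphs with $m=O(\log F)$, even against *balanced* weights, which lie within a factor $1\pm\frac12$ of uniform. The proof makes the entropy of a PageRank vector act as the decoder of an error-correcting code. For balanced comparators and bounded gradients we also prove a converse: $F^{o(1)}$ training queries suffice at every fixed accuracy if and only if binary locally decodable codes with constant parameters require superpolynomial length.

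**Categories and Subject Descriptors:** H.3 [Information storage and retrieval]; I.2.6 [Artificial intelligence]: Learning

**General Terms:** Theory

**Keywords:** conductance, diversity, entropy, regret, locally decodable codes

## 1. INTRODUCTION

Two documents can be similar in many ways, and the designer of a search engine seldom knows which of them matter. A common remedy is to supply a large pool of features and let training data weigh them. This is safe when the amount of data needed grows only logarithmically with the size of the pool.

Graph center diversity (GCD) [5] brings this remedy to diverse ranking. Each of $F$ features defines a graph, and hence a matrix of personalized PageRank vectors (PPVs). The matrices are mixed with weights $\lambda$. The response to a query is a sparse teleport whose PageRank vector has high entropy. Training looks for weights under which the ground-truth teleport has at least the entropy of the teleport found by inference.

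### 1.1 Prior art

The training loss of GCD is the amount by which the ground truth loses this comparison [5, Eq. (7)]. It is not convex in $\lambda$. Dubey *et al.* therefore linearize one of the two entropies and run exponentiated gradient on the resulting convex upper bound. If all subgradients have entries of magnitude at most $m$, their average regret after $T$ queries is at most $2m\sqrt{\log F/T}$ [5, Proposition 3].

That guarantee compares the learner with the best weights *for the surrogate*. The surrogate can be positive where the training loss is zero. One would therefore like the same guarantee for the training loss, even from a much slower algorithm.

### 1.2 Our contributions

We show that this improvement is impossible, and we identify the obstacle. Throughout, the walk probability and rank profile are fixed, and instances obey the gradient bounds (2) below.

- **Regret.** For large $F$ and $T\ge F$, every learner has worst-case expected regret at least $F^{\Omega(1/\log\log F)}/\sqrt T$ (Proposition 5). The numerator exceeds every power of $\log F$, and even $\exp((\log F)^{0.99})$. On the same instances the surrogate regret is $O((\log F)^{3/2}/\sqrt T)$.
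- **Sample complexity.** The number of queries needed to compete with balanced weights is bounded on both sides by the message length of locally decodable codes (Proposition 7). At small fixed accuracy this number is superpolylogarithmic but sublinear in $F$. Whether it can be polynomial is equivalent to whether constant-probe binary codes can have polynomial length (Proposition 8).
- **Choice of objective.** If entropy is replaced by squared $L_2$ divergence, the loss is still non-convex, yet i.i.d. training has excess loss $O(\sqrt{\log F/T})$ (Proposition 9). So non-convexity alone does not explain the lower bound.

The lower bounds need no complexity assumption. They hold whether the rival teleport is fixed in advance or recomputed for each $\lambda$, by either greedy or exact inference. They are worst-case and asymptotic, and do not bear on the experiments of [5], which use few features.

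Section 2 reviews related work and Section 3 sets up the model. Lower bounds are in Section 4 and upper bounds in Section 5.

## 2. RELATED WORK

### 2.1 Learning over the simplex

Logarithmic dependence on dimension is familiar from exponentiated gradient [11] and from linear prediction under an $L_1$ constraint [9]. Dibaei Nia and Farnia [4] bound the regret of learning mixtures for diversity scores in a bandit model. Their entropy objective is a single entropy, not a difference. Feldman [8] shows that uniform convergence for convex Lipschitz losses can need a sample linear in the dimension. His losses are designed for the purpose, whereas the form of ours is dictated by GCD.

### 2.2 Locally decodable codes

A binary $(q,\delta,\eta)$ *locally decodable code* (LDC) encodes $k$ bits as $n$ bits. Any message bit can be recovered with probability at least $\frac12+\eta$ by $q$ non-adaptive probes, even after $\delta n$ code bits are corrupted. (We reserve the word "query" for search queries.) We use three published facts.

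- **(F1)** Such a code has a $q$-probe decoder that succeeds on uncorrupted codewords with probability at least $\frac12+\eta$, and reads each position with probability at most $q/(\delta n)$ [10]. See also [1, Theorem 1.9].
- **(F2)** For fixed $q\ge2$, $\delta$ and $\eta$, we have $k=O(n^{1-1/q})$ [10].
- **(F3)** There are binary 3-probe LDCs with constant $\delta,\eta$ and $n\le\exp\exp O(\sqrt{\log k\log\log k})$ [6].

A recent preprint [12] reports much shorter codes, of length $\exp\exp O((\log\log k)^2)$. To our knowledge it remains open whether constant $q,\delta,\eta$ permit polynomial length.

### 2.3 Codes and uniform convergence

Briët, Naor and Regev [2] connect LDCs with the geometry of Banach spaces. The closest work to ours is by Briët, Dvir and Gopi [1]. They show that LDCs are equivalent to distributions over smooth functions on the Boolean cube whose sample means converge slowly. The idea of passing between decoders and slow uniform convergence is theirs, and Section 5.1 follows their method of truncating to low degree.

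Their functions may be arbitrary smooth polynomials, so a decoder can be written down directly. In GCD we can only mix probability vectors and take entropies. This leads to the question we study: is so rigid a loss still able to decode?

## 3. TRAINING AS DECODING

We follow the notation of [5]. Logarithms are natural unless marked.

- $\alpha\in(0,1)$ is the walk probability. The rank profile $a_1\ge\dots\ge a_K>0$ sums to 1. We write $\bar\alpha=\alpha a_K$.
- A *teleport* places the masses $a_1,\dots,a_K$ on $K$ distinct nodes.
- Feature $f\in[F]$ has a column-stochastic conductance matrix $C_f$ and PPV matrix $M_f=(1-\alpha)(\mathbb I-\alpha C_f)^{-1}$.
- For $\lambda$ in the simplex $\mathcal S_F$, we put $M(\lambda)=\sum_f\lambda_fM_f$.
- $u$ is the uniform weight vector. The *balanced* weights are $\mathcal B_F=\{\lambda\in\mathcal S_F:\ |F\lambda_f-1|\le\frac12\text{ for all }f\}$.

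### 3.1 Instances and loss

An *instance* $z$ consists of matrices $C_1,\dots,C_F$ on a finite node set, a ground-truth teleport $r^*$, and a rival teleport $r$. With $G(\lambda)=-H(M(\lambda)r)$ and $G^*(\lambda)=-H(M(\lambda)r^*)$, the training loss is

$$\Delta_z(\lambda)=[G^*(\lambda)-G(\lambda)]_+ .\tag{1}$$

The surrogate of [5] replaces $G$ by its tangent at some $\lambda'$. Its nonzero subgradients are $\nabla G^*(\lambda)-\nabla G(\lambda')$. We call an instance *regular* if

$$\|\nabla G^*(u)-\nabla G(u)\|_\infty\le1\quad\text{and}\quad\|\nabla G^*(\lambda)-\nabla G(\lambda')\|_\infty\le1+\log 2F\tag{2}$$

for all $\lambda,\lambda'\in\mathcal S_F$. On regular instances the surrogate guarantee holds with $m=1+\log2F$.

### 3.2 Learners

Given a finitely supported distribution on regular instances, let $L(\lambda)=\mathbb E\,\Delta_z(\lambda)$. A learner, possibly randomized, sees $T$ independent instances and outputs $\hat\lambda\in\mathcal S_F$. Define

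$$\mathcal E(F,T)=\inf_{\text{learners}}\ \sup_{\text{distributions}}\Big(\mathbb E\,L(\hat\lambda)-\min_{\lambda\in\mathcal B_F}L(\lambda)\Big).$$

The *sample complexity* $S(F,\varepsilon)$ is the least $T\ge1$ with $\mathcal E(F,T)\le\varepsilon$. Restricting the comparator to $\mathcal B_F$ only strengthens a lower bound.

An online learner chooses $\lambda_t$ before seeing $z_t$. Its regret is

$$\frac1T\sum_t\Delta_{z_t}(\lambda_t)-\min_{\lambda\in\mathcal S_F}\frac1T\sum_t\Delta_{z_t}(\lambda).$$

Its worst-case expected regret on i.i.d. regular instances is at least $\mathcal E(F,T)$. To see this, output $\hat\lambda=\lambda_t$ for a uniformly random $t$. The first term then has expectation $\mathbb E L(\hat\lambda)$, and the minimum has expectation at most $\min_{\mathcal B_F}L$.

### 3.3 Parity codes

A *test* is a tuple $\tau=(v_1,\dots,v_q;\sigma)\in[n]^q\times\{\pm1\}$. A distribution $\nu$ on tests is *smooth* if each probe $v_i$ is uniform on $[n]$. Its value on a word $c\in\{\pm1\}^n$ is

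$$A_\nu(c)=\mathbb E_{\tau\sim\nu}[\sigma\,c_{v_1}\cdots c_{v_q}].$$

A *$(k,n,q,\eta)$ parity code* is a map $x\mapsto c(x)$ from $\{\pm1\}^k$ to $\{\pm1\}^n$, together with smooth distributions $\nu_1,\dots,\nu_k$, such that

$$x_jA_{\nu_j}(c(x))\ge\eta\quad\text{for all }x\text{ and }j.\tag{3}$$

The following conversions are routine.

**Proposition 1.**

*(a) Suppose (3) holds for tests with at most $q$ probes, where for each $i$ the $i$th probe hits any given position with probability at most $\rho/n$, and $\rho\ge1$. Then there is a $(k,2n,q,\eta/2\rho)$ parity code.*

*(b) A $(q,\delta,\eta)$ LDC yields a $(k,2n,q,\eta\delta2^{-q}/q)$ parity code.*

*(c) A $(k,n,q,\eta)$ parity code is a $(q,\eta/4q,\eta/4)$ LDC.*

*Proof.* (a) Append $n$ positions that always hold $+1$, and send unused probes to uniformly random appended positions. Run this test with probability $1/2\rho$. Each probe has so far put mass at most $1/2n$ on each position. With the remaining probability, use an independent fair sign and draw the probes so as to bring every marginal up to uniform.

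(b) The decoder of (F1) picks a set $Q$ of at most $q$ positions. It outputs a sign whose mean has a Fourier expansion $\sum_{I\subseteq Q}\beta_I\prod_{v\in I}c_v$, with $|\beta_I|\le1$. Choose each $I\subseteq Q$ with probability $2^{-q}$, probe $I$, and let $\sigma$ have mean $\beta_I$. With any leftover probability use a fair sign and no probes. This has advantage $2\eta2^{-q}$. Apply (a) with $\rho=q/\delta$.

(c) The test is correct with probability at least $\frac12+\frac\eta2$. It meets a corrupted position with probability at most $\eta/4$. □

## 4. LOWER BOUNDS

We store a codeword in the feature weights and build, for each message bit, a graph whose entropy reads that bit.

### 4.1 Reading a parity from an entropy

For distributions $P=(P_f)_{f\in[F]}$ on a common set, write $P\lambda=\sum_f\lambda_fP_f$. The outcomes below are pairs of a test and a local assignment, a device familiar from [7].

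**Proposition 2.** *Let $q\ge2$ and $F\ge2n$. There are a number $\Gamma\in[2^{-6q},\frac18]$ and weights $\lambda^c\in\mathcal B_F$, one for each $c\in\{\pm1\}^n$, with the following property. For every smooth distribution $\nu$ on $q$-probe tests there are families $P^{+},P^{-}$ such that*

$$H(P^+\lambda^c)-H(P^-\lambda^c)=\Gamma A_\nu(c)\quad\text{for all }c.$$

*Proof.* Let $h=\lfloor F/2n\rfloor$. Give each label $(v,s)\in[n]\times\{\pm1\}$ to $h$ features, and leave the other features blank. Put $\lambda^c_f=(1+sc_v/2)/F$ if $f$ has label $(v,s)$, and $\lambda^c_f=1/F$ if $f$ is blank. These weights are balanced.

For $y=\pm1$, let $P^y_f$ be the law of the pair $\omega=(\tau,w)$ generated as follows.

1. If $f$ has a label, take $(v,s)$ to be that label with probability $\frac12$. In all other cases draw $(v,s)$ uniformly.
2. Draw $i\in[q]$ uniformly, and draw $\tau\sim\nu$ conditioned on $v_i=v$.
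3. Draw $w\in\{\pm1\}^q$ uniformly subject to $w_i=s$ and $w_1\cdots w_q=(-1)^{q+1}y\sigma$.

When $f\sim\lambda^c$, step 1 produces $(v,s)$ with probability

$$\frac1{2n}+\frac{hsc_v}{4F}=\frac{1+\theta sc_v}{2n},\qquad\text{where }\theta=\frac{nh}{2F}\in\Big(\frac18,\frac14\Big].$$

By smoothness, step 2 gives each eligible test probability $n\nu(\tau)$. Step 3 has $2^{q-2}$ outcomes. Summing over $i$, every $(\tau,w)$ of the prescribed parity has probability

$$(P^y\lambda^c)(\tau,w)=\mu^y(\tau,w)\,(1+\theta\bar\xi),\qquad\mu^y(\tau,w)=2^{1-q}\nu(\tau).\tag{4}$$

Here $\xi_i=w_ic_{v_i}$ and $\bar\xi=\frac1q\sum_i\xi_i$.

Under the distribution $\mu^y$, given $\tau$, the vector $\xi$ is uniform subject to
$$\prod_i\xi_i=(-1)^{q+1}y\sigma\prod_ic_{v_i}.$$
Since $q\ge2$, the conditional mean of $\bar\xi$ is zero. Also $\log\mu^y$ depends only on $\tau$. Writing $g(t)=(1+t)\log(1+t)$, we get

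$$H(P^y\lambda^c)=H(\nu)+(q-1)\log2-\mathbb E_{\mu^y}\,g(\theta\bar\xi).$$

For $\xi$ uniform on the whole cube, let $g_0=\mathbb E\,g(\theta\bar\xi)$ and $g_1=\mathbb E[g(\theta\bar\xi)\prod_i\xi_i]$. Conditioned on $\prod_i\xi_i=\pm1$, the mean of $g(\theta\bar\xi)$ is $g_0\pm g_1$. Hence

$$\mathbb E_{\mu^y}\,g(\theta\bar\xi)=g_0-(-1)^qg_1\,yA_\nu(c).$$

The claimed identity follows with $\Gamma=2(-1)^qg_1$.

To bound $\Gamma$ we use the series

$$g(t)=t+\sum_{\ell\ge2}\frac{(-t)^\ell}{\ell(\ell-1)},\qquad|t|<1.\tag{5}$$

The moment $\pi_\ell=\mathbb E[\bar\xi^{\,\ell}\prod_i\xi_i]$ is the probability that $\ell$ uniform draws from $[q]$ hit every index an odd number of times. It vanishes unless $\ell\ge q$ and $\ell\equiv q\pmod2$. All surviving terms therefore have the same sign, and

$$\Gamma=2\sum_{\ell\ge q}\frac{\theta^\ell\pi_\ell}{\ell(\ell-1)}.$$

This is at most $2\theta^2\le\frac18$. Since $\pi_q=q!/q^q\ge e^{-q}$ and $q^2\le(9/4)^q$, the first term alone is at least $(18e)^{-q}\ge2^{-6q}$. □

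### 4.2 The graphs

Uniform weights make the two entropies in Proposition 2 equal, and a tie costs nothing in (1). We therefore give the rival a small head start.

**Proposition 3.** *Take a $(k,n,q,\eta)$ parity code with $q\ge2$ and $F\ge2n$, and put $\gamma=\eta\Gamma$. There are functions $D_j$ and regular instances $z_{j,y}$, for $j\in[k]$ and $y=\pm1$, such that*

$$\Delta_{z_{j,y}}(\lambda)=\bar\alpha\,[\gamma-yD_j(\lambda)]_+\quad\text{and}\quad D_j(\lambda^c)=\Gamma A_{\nu_j}(c)\tag{6}$$

*for all $\lambda$ and $c$. Instance $z_{j,y}$ has $O(K2^q|\mathrm{supp}\,\nu_j|)$ nodes. Its loss is unchanged if $r$ is replaced by the output of greedy or exact entropy maximization at $\lambda$.*

*Proof.* Let $P^\pm$ be the families built from $\nu_j$, and set $D_j(\lambda)=H(P^+\lambda)-H(P^-\lambda)$.

The graph has $K+1$ sources. All other nodes are sinks, each carrying a self-loop of probability 1. Under $C_f$ the sources behave as follows.

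- Source $o$ moves to a sink $(\omega,\text{bit})$, where $\omega\sim P_f^{-y}$ and the bit is an independent fair coin.
- Source $o^*$ moves to a sink $(\omega,\text{bit})$, where $\omega\sim P^y_f$ and the bit is an independent coin of entropy $\log2-\gamma$.
- Each of $K-1$ *filler* sources moves to a uniformly random one of its private sinks. It has more of these than $o$ and $o^*$ have together.

The sinks of $o$ and $o^*$ differ in the parity of $w$, so no two sources share a sink. Both teleports put the fillers in ranks $1,\dots,K-1$. In rank $K$, the rival $r$ has $o$ and the ground truth $r^*$ has $o^*$.

*Loss.* The PPV of a source keeps mass $1-\alpha$ at the source and spreads mass $\alpha$ by its transition law. These PPVs have disjoint supports. Thus

$$H(M(\lambda)r)-H(M(\lambda)r^*)=\bar\alpha\big(\gamma+H(P^{-y}\lambda)-H(P^y\lambda)\big),$$

which gives (6).

*Inference.* The entropy of a mixture is at most the entropy of its weights plus the weighted entropies of its parts. Equality holds for disjoint supports. The PPVs of fillers have larger entropy than those of $o$ and $o^*$, whose entropy is positive, and the PPVs of sinks have entropy zero. So both greedy and exact inference attain the value of the ranking that lists the fillers and then the better of $o,o^*$. This value is $\max\{-G,-G^*\}$, so the loss is unchanged.

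*Regularity.* Direct differentiation gives

$$\partial_fG(\lambda)=Z+\bar\alpha\,\mathbb E_{\omega\sim P_f^{-y}}\log(P^{-y}\lambda)(\omega),$$
$$\partial_fG^*(\lambda)=Z+\bar\alpha\gamma+\bar\alpha\,\mathbb E_{\omega\sim P_f^{y}}\log(P^{y}\lambda)(\omega),$$

with a common constant $Z$. For any $\lambda$, the pair $(v,s)$ of step 1 has density in $[\frac12,2n]$ relative to uniform. Steps 2 and 3 carry the uniform law to $\mu^\pm$. So $P^\pm\lambda$ has density in $[\frac12,2n]$ relative to $\mu^\pm$, and density 1 when $\lambda=u$.

The terms $\mathbb E\log\mu^\pm(\omega)$ cancel between the two gradients, because $\tau$ has the same law under $P_f^+$ and $P_f^-$. What remains has magnitude at most $\gamma+\log4n\le1+\log2F$. At $u$ it has magnitude at most $\gamma\le1$. □

### 4.3 From codes to excess loss

Part (b) below is an application of Assouad's method [14].

**Proposition 4.** *In the setting of Proposition 3:*

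*(a) If $T\le k/2$, then $\mathcal E(F,T)\ge\bar\alpha\gamma/2$. This holds even for distributions on which some balanced $\lambda$ has zero loss.*

*(b) If $\eta=1$ and $T\ge k$, then $\mathcal E(F,T)\ge\frac18\bar\alpha\gamma\sqrt{k/T}$.*

*Proof.* Choose the message $x$ uniformly. We may assume that the learner is told the pair $(j,y)$ behind each instance. We use the inequality

$$[\gamma-t]_++[\gamma+t]_+\ge2\gamma\quad\text{for all real }t.\tag{7}$$

(a) Draw $z_{j,x_j}$ with $j$ uniform. By (3) and (6), the weights $\lambda^{c(x)}$ have zero loss. At least half of the indices $j$ are absent from the sample. For each of these, $x_j$ is a fair sign given the sample and $\hat\lambda$. By (7), the expected loss at such a $j$ is at least $\bar\alpha\gamma$.

(b) Let $\beta=\frac14\sqrt{k/T}$. Draw $z_{j,y}$ with $j$ uniform and $y=x_j$ with probability $(1+\beta)/2$. Put $t=x_jD_j(\lambda)$. The expected loss given $j$, divided by $\bar\alpha$, is

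$$\tfrac{1+\beta}2[\gamma-t]_++\tfrac{1-\beta}2[\gamma+t]_+\ \ge\ (1-\beta)\gamma+\beta[\gamma-t]_+ .$$

Since $\eta=1$, the weights $\lambda^{c(x)}$ have $t=\gamma$ for every $j$, and they attain $(1-\beta)\gamma$. The excess loss is therefore at least

$$\frac{\bar\alpha\beta}k\sum_j\mathbb E\,[\gamma-x_jD_j(\hat\lambda)]_+ .\tag{8}$$

Consider two messages that differ only at $j$. The KL divergence between their sample laws is

$$\frac Tk\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{4T\beta^2}k=\frac14 .$$

By Pinsker's inequality, the two laws have common mass at least $\frac12$. By (7), the $j$th expectations in (8) for these two messages add up to at least $\gamma$. Averaged over $x$, expression (8) is thus at least $\bar\alpha\beta\gamma/2$. □

### 4.4 Regret

Our margin shrinks exponentially with the number of probes. We need a code whose message length grows exponentially at a higher rate. The classical Reed–Muller code with its line decoder [15] does this when the number of variables is a large multiple of the degree.

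**Proposition 5 (main lower bound).** *There is an absolute constant $c_0>0$ such that, for all sufficiently large $F$ and all $T\ge F$,*

$$\mathcal E(F,T)\ \ge\ \alpha a_K\,\frac{F^{\,c_0/\log\log F}}{\sqrt T}.$$

*The same bound holds for the worst-case expected regret of every online learner. The hard instances are regular, i.i.d., and have at most $KF^{1+o(1)}$ nodes.*

*Proof.* Let $q\ge2$ be a power of two, $d=2^{14}q$ and $n=q^d$. Let $W$ be the space of homogeneous polynomials of degree $q-1$ in $d$ variables over $\mathbb F_q$. Its dimension is

$$k=\binom{d+q-2}{q-1}\ge(d/q)^{q-1}=2^{14(q-1)}.$$

A nonzero member of $W$ is a nonzero function on $\mathbb F_q^d$, because its individual degrees are below $q$. Hence $k\le n$, and there are points $e_1,\dots,e_k$ at which a member of $W$ can take any prescribed values.

For $x\in\{\pm1\}^k$, let $p_x\in W$ take the value 0 at $e_j$ if $x_j=1$, and the value 1 otherwise. Fix an additive map $\psi:\mathbb F_q\to\mathbb F_2$ with $\psi(1)=1$. Define

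$$c(x)_v=(-1)^{\psi(p_x(v))},\qquad v\in\mathbb F_q^d.$$

The test $\nu_j$ draws $v$ uniformly, probes the $q$ points $v+\zeta e_j$ for $\zeta\in\mathbb F_q$, and has sign $+1$. It is smooth, and its support has size $n$.

As a polynomial in $\zeta$, $p_x(v+\zeta e_j)$ has degree at most $q-1$, and its coefficient of $\zeta^{q-1}$ is $p_x(e_j)$. In $\mathbb F_q$, the sum $\sum_\zeta\zeta^\ell$ is 0 for $0\le\ell<q-1$ and is 1 for $\ell=q-1$. Therefore

$$\sum_\zeta p_x(v+\zeta e_j)=p_x(e_j).$$

The product of the probed signs is thus always $x_j$, and we have a $(k,n,q,1)$ parity code.

Take the largest $q$ for which $2n\le F$. Then $q=\Theta(\log F/\log\log F)$. For $T\ge F\ge k$, Proposition 4(b) gives

$$\mathcal E(F,T)\ge\frac{\bar\alpha}8\cdot\frac{2^{-6q}\,2^{7(q-1)}}{\sqrt T}=\frac{\bar\alpha\,2^{q-10}}{\sqrt T}.$$

The graphs have $O(K2^qn)\le KF^{1+o(1)}$ nodes. The online claim follows from Section 3.2. □

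Label noise is needed only to cover all large $T$. At the single horizon $T=\lfloor k/2\rfloor$, Proposition 4(a) gives the same bound with a comparator of zero loss.

## 5. UPPER BOUNDS

We now show that, for balanced comparators, codes are the only obstacle to learning.

### 5.1 From training instances to codes

The set $\mathcal B_F$ *$\gamma$-shatters* instances $z_1,\dots,z_k$ if there are thresholds $t_j$ such that every $x\in\{\pm1\}^k$ has some $\lambda^x\in\mathcal B_F$ with $x_j(\Delta_{z_j}(\lambda^x)-t_j)\ge\gamma$ for all $j$.

**Proposition 6.** *Let $0<\gamma\le1$, and let $q\ge\log_2(4/\gamma)$ be an integer. If $\mathcal B_F$ $\gamma$-shatters $k$ regular instances, there is a $(k,\,2F\lceil8/\gamma\rceil,\,q,\,\gamma/8)$ parity code.*

*Proof.* Write balanced weights as $\lambda_f=(1+\phi_f/2)/F$, with $\phi_f\in[-1,1]$. Fix an instance and let $\mu=M(u)r$. Draw a node $\omega\sim\mu$. Given $\omega$, draw features $f_1,f_2,\dots$ independently, choosing $f$ with probability $(M_fr)(\omega)/(F\mu(\omega))$. Each $f_i$ is marginally uniform, and

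$$(M(\lambda)r)(\omega)=\mu(\omega)\big(1+\tfrac12\mathbb E[\phi_{f_1}\mid\omega]\big).$$

Substituting this into $G$ and using (5),

$$G(\lambda)=G(u)+\tfrac12\mathbb E\big[\partial_{f_1}G(u)\,\phi_{f_1}\big]+\sum_{\ell\ge2}\frac{(-1/2)^\ell}{\ell(\ell-1)}\,\mathbb E[\phi_{f_1}\cdots\phi_{f_\ell}].$$

Expand $G^*$ in the same way and let $D=G^*-G$. Then $D(\lambda)-D(u)$ is a sum, with positive weights, of terms $\mathbb E[\sigma\phi_{f_1}\cdots\phi_{f_\ell}]$ in which $\sigma$ is a sign and each $f_i$ is uniform. The terms are as follows.

- There is one term of degree 1, with weight $\frac12$. Its sign has conditional mean $\partial_{f_1}D(u)$, which lies in $[-1,1]$ by (2).
- For each $\ell\ge2$ there are two terms, each of weight $2^{-\ell}/(\ell(\ell-1))$.

The weights sum to at most 1, so

$$|D(\lambda)-D(u)|\le1\quad\text{on }\mathcal B_F.\tag{9}$$

The terms of degree above $q$ have total weight at most $2^{-q}$. The sum of weight times degree over all terms is $\frac12+\log2<2$.

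Now take the shattered instances, with differences $D^{(1)},\dots,D^{(k)}$. Since losses are nonnegative, $t_j\ge\gamma>0$. It follows that $x_j(D^{(j)}(\lambda^x)-t_j)\ge\gamma$ as well. In particular $t_j$ lies between two values of $D^{(j)}$, so $|D^{(j)}(u)-t_j|\le1$ by (9). Counting this constant as a term of degree 0, we have written $D^{(j)}(\lambda)-t_j$ as a sum of terms of total weight at most 2.

Let $R=\lceil8/\gamma\rceil$. Encode $x$ by $R$ signs for each feature $f$, chosen so that their mean is within $1/R$ of the value $\phi_f$ belonging to $\lambda^x$.

To decode bit $j$, choose each term of degree at most $q$ with probability half its weight. With the leftover probability output a fair sign. Having chosen a term, sample its $\sigma$ and $f_1,\dots,f_\ell$. For each $i$ independently, probe a random one of the $R$ signs of $f_i$. Output $\sigma$ times the product of the probed signs.

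Truncation changes the sum by at most $2^{-q}\le\gamma/4$. Rounding changes it by at most $2/R\le\gamma/4$. The decoder therefore has advantage at least $\gamma/4$. Each probe hits any given position with probability at most $1/(FR)$. Apply Proposition 1(a) with $\rho=1$. □

### 5.2 Sample complexity

Let $\kappa(n,q,\eta)$ be the largest message length of a $q$-probe parity code with advantage $\eta$ and length at most $n$.

We use the uniform convergence theorem of Colomboni, Esposito and Paudice [3, Theorem 1]. It provides absolute constants $C_1,c_1>0$ with the following property. Consider a class of $[-1,1]$-valued functions that $(c_1\epsilon)$-shatters at most $k$ points. With $C_1\epsilon^{-2}(k+\log(1/\delta))$ or more samples, all sample means are within $\epsilon$ of their expectations with probability at least $1-\delta$. We may take $c_1\le1$.

**Proposition 7.** *For regular instances and balanced comparators:*

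*(a) If $q\ge2$ and $\varepsilon<\bar\alpha\eta2^{-6q-1}$, then $S(F,\varepsilon)\ge\frac12\kappa(F/2,\,q,\,\eta)$.*

*(b) There is an absolute constant $C$ such that, for $0<\varepsilon\le\frac12$,*

$$S(F,\varepsilon)\le\frac C{\varepsilon^2}\Big(\kappa\big(CF/\varepsilon,\ \lceil\log_2(C/\varepsilon)\rceil,\ \varepsilon/C\big)+\log\frac1\varepsilon\Big).$$

*Proof.* Part (a) follows from Proposition 4(a).

For (b), minimize the empirical loss over $\mathcal B_F$. Subtracting $\Delta_z(u)$ from each loss changes neither the minimizers nor the shattered sets. By (9), it puts the losses in $[-1,1]$. Apply the uniform convergence theorem with $\epsilon=\delta=\varepsilon/4$. The expected excess loss is then at most $2\epsilon+2\delta=\varepsilon$. Proposition 6 with $\gamma=c_1\varepsilon/4$ bounds the size of a shattered set. □

In both directions, accuracy $\varepsilon$ corresponds to $\Theta(\log(1/\varepsilon))$ probes and an advantage polynomial in $\varepsilon$. Fixing $\varepsilon$ gives the following.

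**Proposition 8.** *Fix $\alpha$ and the rank profile. For regular instances and balanced comparators:*

*(a) For every sufficiently small fixed $\varepsilon>0$, with $q=\lceil\log_2(C/\varepsilon)\rceil$, as $F\to\infty$,*

$$(\log F)^{\Omega(\log\log F/\log\log\log F)}\ \le\ S(F,\varepsilon)\ \le\ O_\varepsilon(F^{1-1/q}).$$

*(b) $S(F,\varepsilon)=F^{o(1)}$ for every fixed $\varepsilon>0$ if and only if, for all fixed $q,\delta,\eta$, binary $(q,\delta,\eta)$ LDCs satisfy $k=n^{o(1)}$.*

*Proof.* Take an LDC with constant parameters and length at most $F/4$. By Propositions 1(b) and 7(a), it gives $S(F,\varepsilon)\ge k/2$ for all $\varepsilon$ below a positive constant. This proves the "only if" direction of (b). With the codes of (F3), it also proves the lower bound in (a).

For fixed $\varepsilon$, the parity codes in Proposition 7(b) have length $O(F)$. By Proposition 1(c) they are LDCs with constant parameters. This proves the "if" direction of (b). With (F2), it also proves the upper bound in (a). □

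Better codes improve the lower bound in (a) automatically. For example, any binary family with constant parameters and the length reported in [12] raises it to $\exp\exp\Omega(\sqrt{\log\log F})$.

### 5.3 The squared $L_2$ objective

GCD also allows inference by divergence from a reference distribution $b$ [5, Eq. (2)]. The analog of (1) for squared $L_2$ divergence is

$$\Delta^{(2)}_z(\lambda)=\big[\|b-M(\lambda)r^*\|_2^2-\|b-M(\lambda)r\|_2^2\big]_+ .$$

This is again the positive part of a difference of convex functions. It has no terms of degree above two, and standard tools give a logarithmic bound.

**Proposition 9.** *On $T$ i.i.d. instances, minimizing the empirical value of $\Delta^{(2)}$ over $\mathcal S_F$ has expected excess loss at most $16\sqrt{\log F/T}$ against all of $\mathcal S_F$.*

*Proof.* We have $\Delta^{(2)}_z(\lambda)=[\sum_{f,f'}\lambda_f\lambda_{f'}Q_z(f,f')]_+$, where

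$$Q_z(f,f')=\langle b-M_fr^*,\,b-M_{f'}r^*\rangle-\langle b-M_fr,\,b-M_{f'}r\rangle\in[-4,4].$$

The inner sum is a convex combination of $F^2$ fixed functions of $z$. By the contraction lemma and Massart's lemma [13, Chapter 26], the Rademacher complexity of the loss class is at most $4\sqrt{2\log(F^2)/T}$. The expected excess loss is at most twice this. □

## 6. CONCLUSION

We asked whether the logarithmic cost of features in GCD carries over from the convex surrogate to the training loss. It does not. A difference of two PageRank entropies can evaluate any smooth parity test, and this forces worst-case regret $F^{\Omega(1/\log\log F)}/\sqrt T$. For balanced comparators on regular instances, the dependence on $F$ at fixed accuracy is governed by locally decodable codes.

We have not determined the exact rate. For regular instances, a covering argument gives only $\sqrt{F/T}$ up to logarithmic factors. By Proposition 8(b), any upper bound of the form $F^{o(1)}/\sqrt T$ would prove that constant-probe binary LDCs need superpolynomial length. It also remains open whether the converse extends from balanced weights to the whole simplex.
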